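\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assD}{Assumption D}
\newtheorem*{assN}{Assumption N}
\newtheorem*{assC}{Assumption C}
\newtheorem*{assK}{Assumption K}
\newtheorem*{assM}{Assumption M}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Spatio-Temporal Weighted Regression with Fractional-Colored Noise: a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geographically and temporally weighted regression estimates coefficients that vary in space and time by local least squares. Ferm\'in, G\'omez, Torres, Araya and Roa gave a consistency theorem for this estimator under correlated covariates and fractional-colored noise. We prove their theorem from the Cauchy--Schwarz inequality, a Gaussian tail bound and one variance estimate. The proof uses no correlation between noise variables, no independence between noise and covariates, and no approximation of sums by integrals. Some of the original assumptions are degenerate, so we also prove strong consistency without them when the observations accumulate. An example shows that they cannot be removed for arbitrary sampling.
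\end{abstract}

\noindent\textbf{Keywords:} Geographically and Temporally Weighted Regression; Fractional Colored Noise; Consistency.

\noindent\textbf{MSC:} Primary 62M30, Secondary 62M10.

\section{Introduction}

In geo-referenced data, the effect of a covariate often depends on where and when it is measured; house prices are a standard example. Geographically weighted regression \cite{BFC} handles this by fitting a separate linear model near each location. Its extension to space and time \cite{HWB,FCY} is based on the model
\begin{equation}\label{model}
Y_l=x_l^T\beta(z_l)+\epsilon_l,\qquad l=1,\dots,n,
\end{equation}
where $z_l=(t_l,u_l)\in\R^+\times\R^d$ is an observation site and $x_l$ is a vector of covariates.

Ferm\'in, G\'omez, Torres, Araya and Roa \cite{FGTAR} take for $\epsilon_l$ the mass that a fractional-colored noise gives to a cell of volume $1/n$ around $z_l$. Their parameters are the Hurst index $H$, the order $\alpha$ of a Riesz kernel, a dependence exponent $\theta$ for the covariates, and a decay exponent $\gamma$ for the weights. Their Theorem 3.1 states that the weighted least squares estimator is consistent in probability if
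\begin{equation}\label{weak}
2H+d+\alpha>0,\qquad d+1+\theta>0,
\end{equation}
and almost surely if
\begin{equation}\label{strong}
2H+\alpha>1,\qquad \theta>0,\qquad \tfrac{\theta}{d+1}<\gamma<1+\tfrac{\theta}{d+1}.
\end{equation}
Their proof splits the variances of the two factors of the estimator into fifteen sums, which are estimated separately. We know of no other proof. The related recent paper \cite{RST} treats a Nadaraya--Watson estimator with rescaled fractional noise, a setting outside the scope of our method.

Our starting point is that the noise in \cite{FGTAR} does not have to be averaged out. The cells shrink, so $\max_l|\epsilon_l|$ already tends to zero. Least squares is an orthogonal projection and cannot enlarge this error. It only remains to keep the normalized Gram matrix away from singularity, and we do not need to find its limit. This gives both assertions of the theorem, with the almost sure one in the whole range \eqref{weak} (Corollary \ref{cor}).

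The hypotheses of \cite{FGTAR} need some care. Their tail condition on the kernel cannot be satisfied, and our theorem does not use it. Their two main conditions on the covariates together force the Gram matrix to be deterministic. We use this fact to obtain the almost sure statement as they formulate it. We also prove that statement without this degeneracy, for accumulating observations. Our proof of convergence in probability involves neither degeneracy.

The tools are classical. The projection inequality is textbook material. For consistency through the smallest eigenvalue of the Gram matrix see Lai and Wei \cite{LW}, and for deterministic error bounds see \cite{KBB}. Oliveira \cite{Oli} stresses that only a lower bound on this matrix matters. The use of positivity to interpolate between geometric sample sizes is taken from Etemadi \cite{Ete}; see \cite{Jan} for uncorrelated variables. The variance of $\epsilon_l$, and the separation of near and distant pairs of covariates, already appear in \cite{FGTAR}.

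Section 2 sets out the model, the assumptions and the estimator. Section 3 proves consistency. Section 4 examines the assumptions through examples, and the Appendix proves the three lemmas.

\section{The model}

\subsection{Weighted regression model}

The design matrix $X$ has rows $x_l^T$, with $x_l\in\R^q$. With an intercept and $p$ covariates, $q=p+1$ and $x_l=(1,X_{l,1},\dots,X_{l,p})^T$. The sites are deterministic, and both sites and rows may change with $n$.

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\succeq$ for the order on symmetric matrices, and $\|(t,u)\|=\max\{|t|,|u|\}$. Let $\delta_n$ be the radius of a $\|\cdot\|$-ball of volume $1/n$, so that $n\delta_n^{d+1}$ is constant. The positive constants $c,C$ may change from line to line, but do not depend on $n$, the bandwidth or the point considered. Numbered labels such as C2(ii) always refer to the assumptions of \cite{FGTAR}.

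\begin{assD}
The sites lie in the closure $Q$ of a fixed bounded open set. For $y\in Q$, the number $M_n(y,\rho)$ of sites within distance $\rho$ of $y$ satisfies
\[
M_n(y,\rho)\le C(1+n\rho^{d+1})\quad(\rho>0),\qquad
M_n(y,\rho)\ge cn\rho^{d+1}\quad(C\delta_n\le\rho\le1).
\]
\end{assD}

These bounds hold for a grid with mesh of order $\delta_n$ filling a box, which is the sampling scheme of \cite[Remark 2.2 and Section 4]{FGTAR}.

\subsection{Fractional-colored noise}

Let $W^H$ be the centered Gaussian field \cite{BT,FGTAR} with covariance
\[
\E\big(W^H_t(A)W^H_s(A')\big)=\frac{t^{2H}+s^{2H}-|t-s|^{2H}}{2}
\int_{\R^d}\mathcal F\ind_A(\xi)\,\overline{\mathcal F\ind_{A'}(\xi)}\,|\xi|^{-\alpha}\,d\xi ,
\]
where $A,A'$ are balls of $\R^d$ and $\mathcal F$ is the Fourier transform. With $V_l=\{u:|u-u_l|\le\delta_n\}$, the noise at $z_l$ is
\[
\epsilon_l=W^H_{t_l+\delta_n}(V_l)-W^H_{\max(t_l-\delta_n,\,0)}(V_l).
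\]

\begin{assN}
We have $0<H<1$, $-d<\alpha<d$, and $\sigma^2:=\operatorname{Var}W^H_1(\{|u|\le1\})<\infty$.
\end{assN}

Finiteness of $\sigma^2$ only says that the noise is well defined. Note that $2H+d+\alpha>0$ is automatic.

\begin{lemma}\label{noise}
Under Assumption N, $\E\epsilon_l^2\le s_n^2:=2^{2H}\sigma^2\delta_n^{2H+d+\alpha}$, and $\max_{l\le n}|\epsilon_l|\to0$ almost surely.
\end{lemma}

\begin{proof}
See Appendix \ref{ap-noise}.
\end{proof}

\subsection{Correlated covariates}

Put $\chi_l=\E(x_lx_l^T)$ and $\Gamma_{jk}(z_l,z_{l'})=\operatorname{Cov}(x_{lj}x_{lk},\,x_{l'j}x_{l'k})$.

\begin{assC}
There are constants $\lambda,\kappa>0$ and $\theta>-(d+1)$ such that, for all $n,l,l',j,k$:
\begin{enumerate}
\item[i)] $\lambda I\preceq\chi_l\preceq CI$;
\item[ii)] $\Gamma_{jk}(z_l,z_l)\le C$;
\item[iii)] $|\Gamma_{jk}(z_l,z_{l'})|\le C\delta_n^{d+1+\theta}$ whenever $\|z_l-z_{l'}\|>\kappa\delta_n$.
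\end{enumerate}
\end{assC}

The indices $j,k$ run over all columns of $X$, as they do in the proof of \cite[Lemma 3.1]{FGTAR}. The intercept cannot be left out: a covariate equal to the same random sign at all sites has constant square, but is collinear with the intercept.

\subsection{The weighted least squares estimator}

Let $z\in Q$ be the target point. It may depend on $n$, and in particular it may be a site $z_i$. For a kernel $K$ and a bandwidth $h$, put $\W_l=K((z_l-z)/h)$ and $\W=\operatorname{diag}(\W_1,\dots,\W_n)$. The estimator is
\[
\hat\beta(z)=(X^T\W X)^{-1}X^T\W Y,
\]
whenever the inverse exists.

\begin{assK}
The kernel is nonnegative, bounded, continuous and integrable, with $K(0)>0$. The bandwidth $h=h_n$ satisfies $h\to0$ and $N:=nh^{d+1}\to\infty$.
\end{assK}

The bandwidth in \cite{FGTAR}, specified in the last remark of its appendix, is
\begin{equation}\label{band}
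h_n^{d+1}=L(n)\,n^{-\tau},\qquad \tau=\gamma-\tfrac{\theta}{d+1},
\end{equation}
with $L$ slowly varying. The condition on $\gamma$ in \eqref{strong} says that $0<\tau<1$, so it gives $h\to0$ and $N\to\infty$. Here and below we use that $L(n)=n^{o(1)}$ and that $L(tn)/L(n)\to1$ uniformly for $t\in[1,2]$ \cite[Proposition 1.3.6 and Theorem 1.2.1]{BGT}.

The estimator does not change if we normalize the weights:
\[
w_l=\W_l/Z,\qquad Z=\textstyle\sum_l\W_l .
\]
Since $K\ge K(0)/2$ on a ball of some radius $r>0$, Assumption D gives, for small $h$ and large $N$,
\begin{equation}\label{weights}
Z\ge\tfrac12K(0)\,M_n(z,rh)\ge cN,\qquad\text{and hence}\qquad \max_l w_l\le C/N .
\end{equation}

\begin{assM}
The differences $\Delta_l=\beta(z_l)-\beta(z)$ are uniformly bounded, and $b:=\sum_lw_l|\Delta_l|^2\to0$ whenever $h\to0$ and $N\to\infty$.
\end{assM}

In \cite{FGTAR} the estimator is analyzed with $Y=X\beta(z_i)+\epsilon$. This is the case $\Delta_l=0$, in which Assumption M is trivial. If the coefficients really vary, some condition is needed, since the data must carry information about $\beta(z)$. For the usual kernels, continuity is enough. Call $K$ \emph{radially decreasing} if it is a nonincreasing function of some norm, as the Gaussian kernel is.

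\begin{lemma}\label{radial}
Under Assumptions D and K, let $K$ be radially decreasing. Then $Z\le CN$ for $N\ge1$, and Assumption M holds for every $\beta$ continuous on $Q$.
\end{lemma}

\begin{proof}
See Appendix \ref{ap-radial}.
\end{proof}

This lemma serves only to extend the theorem of \cite{FGTAR}, and is not needed to prove it.

\section{Consistency}

For weights $a=(a_l)$, write $S(a)=\sum_la_lx_lx_l^T$. Set
\[
S=S(w),\qquad B=\sum_lw_l|\Delta_l|^2|x_l|^2 .
\]
Suppose that $S$ is invertible, and put $e=\hat\beta(z)-\beta(z)$ and $r_l=\epsilon_l+x_l^T\Delta_l$. The normal equations read $Se=\sum_lw_lx_lr_l$. By the Cauchy--Schwarz inequality,
\[
e^TSe=\sum_lw_l(x_l^Te)\,r_l\le(e^TSe)^{1/2}\Big(\sum_lw_lr_l^2\Big)^{1/2}.
\]
The triangle inequality and $\sum_lw_l=1$ now give the deterministic bound
\begin{equation}\label{key}
\lmin(S)^{1/2}\,|\hat\beta(z)-\beta(z)|\le\Big(\sum_lw_l\epsilon_l^2\Big)^{1/2}+B^{1/2}\le\max_l|\epsilon_l|+B^{1/2}.
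\end{equation}
One estimate controls both $S$ and $B$.

\begin{lemma}\label{gram}
Under Assumptions D and C, for deterministic weights $a_l\ge0$ with $\sum_la_l\le1$,
\[
\E\,|S(a)-\E S(a)|^2\le C\big(\max_la_l+\delta_n^{d+1+\theta}\big).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{ap-gram}.
\end{proof}

\begin{theorem}\label{main}
Let the model \eqref{model} satisfy Assumptions D, N, C, K and M. Then $\hat\beta(z)$ exists with probability tending to one, and $\hat\beta(z)-\beta(z)\to0$ in probability.

Almost surely, $\hat\beta(z)$ exists for all large $n$ and $\hat\beta(z)-\beta(z)\to0$, in each of the following cases.
\begin{enumerate}
\item[(a)] The rows are the values $x_l=x(z_l)$ of one random field, whose functions $\Gamma_{jk}$ are continuous on $Q\times Q$.
\item[(b)] The $n$th design consists of the first $n$ terms of one sequence $(z_l,x_l)_{l\ge1}$, the point $z$ is fixed, $K$ is radially decreasing, and $h_n^{d+1}=L(n)n^{-\tau}$ with $L$ slowly varying and $0<\tau<1$.
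\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{key} and Lemma \ref{noise}, it suffices to show that $\lmin(S)$ stays above a positive constant and that $B\to0$, in the required sense.

Let $R=|S-\E S|+|B-\E B|$. Assumption C(i) gives $\E S\succeq\lambda I$ and $\E B\le Cb$, so
\begin{equation}\label{SB}
\lmin(S)\ge\lambda-R,\qquad B\le Cb+R .
\end{equation}
Apply Lemma \ref{gram} with $a_l=w_l$. Apply it again with $a_l=cw_l|\Delta_l|^2$, where $c|\Delta_l|^2\le1$; for these weights $\operatorname{tr}S(a)=cB$. With \eqref{weights} we obtain
\begin{equation}\label{R}
\E R^2\le C\big(N^{-1}+\delta_n^{d+1+\theta}\big)\longrightarrow0 .
\end{equation}
Since $b\to0$, this proves convergence in probability.

\emph{Case (a).} By Assumption D, two distinct points $y,y'\in Q$ are limits of sites of the $n$th design, and these sites are eventually more than $\kappa\delta_n$ apart. Assumption C(iii) and continuity give $\Gamma_{jk}(y,y')=0$. Letting $y'\to y$ gives $\Gamma_{jk}(y,y)=0$. Thus every product $x_{lj}x_{lk}$ has variance zero. Almost surely $R=0$ for all $n$, and \eqref{SB} finishes this case.

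\emph{Case (b).} Let $h^-$ and $h^+$ be the smallest and largest values of $h_n$ for $2^m\le n\le2^{m+1}$. Slow variation gives $h^+\le Ch^-$. Mark with $-$ the quantities formed with sample size $2^m$ and bandwidth $h^-$. Mark with $+$ those formed with $2^{m+1}$ and $h^+$. Extend all weights by zero beyond their sample size.

For $n$ in this block, $\W_l^-\le\W_l\le\W_l^+$ because $K$ is radially decreasing. By \eqref{weights} and Lemma \ref{radial}, the totals $Z^-,Z,Z^+$ agree up to constant factors for large $m$. Hence $cw_l^-\le w_l\le Cw_l^+$. Since $x_lx_l^T\succeq0$, \eqref{SB} gives, throughout the block,
\[
\lmin(S)\ge c\,\lmin(S^-)\ge c(\lambda-R^-),\qquad B\le CB^+\le C(b^++R^+).
\]
Now $N^\pm=2^{m(1-\tau+o(1))}$, so by \eqref{R} the numbers $\E(R^\pm)^2$ decay geometrically in $m$. Therefore $\sum_m(R^\pm)^2<\infty$ almost surely, and $R^\pm\to0$. Finally, $b^+\to0$ by Assumption M.
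\end{proof}

\begin{corollary}[Theorem 3.1 of \cite{FGTAR}]\label{cor}
In the setting of \cite{FGTAR}, under its hypotheses M1, N1, N2, C1, C2 and K1, $\hat\beta(z_i)-\beta(z_i)\to0$ in probability in the range \eqref{weak}, and almost surely in the range \eqref{strong}. In fact the convergence is almost sure throughout \eqref{weak}, for every bandwidth with $h\to0$ and $nh^{d+1}\to\infty$.
\end{corollary}

\begin{proof}
The grid, the noise, the bandwidth and the identity $Y=X\beta(z_i)+\epsilon$ were matched with our assumptions in Section 2. The kernel there is a positive density, which is bounded and continuous by K1(i)--(ii). Under C1, the matrix $\E(x(y)x(y)^T)$ is continuous in $y$ and positive definite (its invertibility is explicit in \cite[Appendix A.2]{FGTAR}). Compactness of $Q$ then gives C(i). Our C(ii) is C2(iv), and our C(iii) is C2(iii) with $\delta=\delta_n$. Lastly, C2(ii) makes $\Gamma$ continuous, so case (a) applies.
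\end{proof}

The independence assumption M1, the kernel conditions K1(iii)--(iv), and the restrictions $2H+\alpha>1$ and $\theta>0$ were not used.

\begin{remark}
The first inequality in \eqref{key} and Markov's inequality give $|\hat\beta(z)-\beta(z)|=O_P(s_n+\sqrt b)$. Since $s_n^2=Cn^{-(2H+d+\alpha)/(d+1)}$, for $\Delta_l=0$ this is the rate found in \cite{FGTAR} from the full covariance of the noise.
\end{remark}

\section{Examples and scope of the assumptions}

\subsection*{The covariates}

Case (a) is the situation of \cite{FGTAR}, and it is very narrow. Its proof shows that $\chi_l=x_lx_l^T$ almost surely, so $\chi_l$ has rank one and C(i) forces $q=1$.

The other assertions of Theorem \ref{main} have no such defect. Take an intercept and covariates that are i.i.d.\ over the sites, with finite fourth moments and nonsingular covariance matrix. Take a Gaussian kernel, a continuous $\beta$, and $h_n^{d+1}=n^{-\tau}$ with $0<\tau<1$. Then Assumptions C, K and M hold on any design satisfying D. If the sites are the dyadic points of a cube, listed level by level, then D holds and case (b) applies at every fixed $z$.

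\subsection*{The tail condition on the kernel}

Condition K1(iv) requires $K(v)=O(n^{-\gamma}L(n))$ for $\|v\|\ge\delta_n$. Read literally, it forces $K(v)=0$ for all $v\ne0$. It is applied in \cite{FGTAR} in the form
\begin{equation}\label{tail}
\W_l\le Cn^{-\gamma}L(n)\qquad\text{whenever }\|z_l-z\|\ge\delta_n .
\end{equation}
If one grants \eqref{tail}, our argument gives the almost sure statement of \cite{FGTAR} without case (a), even for covariates that depend on $n$. Assume \eqref{strong}, \eqref{band} and $\Delta_l=0$, and put $a_l=w_l\ind\{\|z_l-z\|\ge\delta_n\}$. Assumption D and \eqref{weights} give
\[
\textstyle\sum_la_l\ge1-C/N,\qquad \max_la_l\le Cn^{-1-\theta/(d+1)} .
\]
The bound in Lemma \ref{gram} is then summable in $n$. Hence almost surely $S\succeq S(a)\succeq\frac\lambda2I$ for large $n$, and \eqref{key} applies.

However, the two displayed bounds are incompatible for large $n$, since there are only $n$ weights. So \eqref{tail} cannot hold in this range either. This is why Theorem \ref{main} avoids it.

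\subsection*{Strong consistency can fail without (a) or (b)}

Take designs satisfying D, slightly perturbed so that no site is used twice, within one design or across designs. For each $n$, take $m=\lceil\log_2(n+1)\rceil$ new independent uniform signs. Following the classical construction of pairwise independent variables, let $X_{1,1},\dots,X_{n,1}$ be their products over $n$ distinct nonempty subsets. This defines one random field on the union of the designs.

The rows $x_l=(1,X_{l,1})^T$ are bounded and pairwise independent, with $\chi_l=I$. Thus Assumption C holds for every $\theta$. With probability $2^{-m}\ge1/(2n)$ all the signs equal $1$, and then the two columns of $X$ coincide. These events are independent for different $n$, and their probabilities have infinite sum. By the second Borel--Cantelli lemma, $X^T\W X$ is almost surely singular for infinitely many $n$, whatever the kernel, the bandwidth and $\beta$. So Assumptions D, N, C, K and M alone do not imply strong consistency.

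\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{noise}}\label{ap-noise}

Let $U$ be the unit ball of $\R^d$. Then $|\mathcal F\ind_{V_l}(\xi)|=\delta_n^d|\mathcal F\ind_U(\delta_n\xi)|$. The time increment has length at most $2\delta_n$, so a change of variable gives
\[
\E\epsilon_l^2\le(2\delta_n)^{2H}\delta_n^{2d}\int_{\R^d}|\mathcal F\ind_U(\delta_n\xi)|^2|\xi|^{-\alpha}\,d\xi=s_n^2 .
\]
Each $\epsilon_l$ is centered Gaussian. By the union bound,
\[
\mathbb P\Big(\max_{l\le n}|\epsilon_l|>s_n\sqrt{6\log n}\Big)\le2n\,e^{-3\log n}=2n^{-2}.
\]
This is summable, and $s_n$ is a constant times a negative power of $n$. The Borel--Cantelli lemma concludes the proof. \qed

\subsection{Proof of Lemma \ref{radial}}\label{ap-radial}

For $s>0$, the set $\{K>s\}$ is empty or is a bounded ball about the origin for a fixed norm. Assumption D and the equivalence of norms give
$\#\{l:\W_l>s\}\le C(1+N\operatorname{vol}\{K>s\})$. Integrating over $0<s<t$ yields
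\[
\sum_l\min(\W_l,t)\le C\Big(t+N\int\min(K,t)\Big).
\]
The choice $t=\sup K$ gives $Z\le CN$.

Now fix $\rho,t>0$. Since $K$ vanishes at infinity, for small $h$ we have $\W_l\le t$ whenever $\|z_l-z\|>\rho$. By \eqref{weights}, as $h\to0$ and $N\to\infty$,
\[
\limsup\sum_{l:\,\|z_l-z\|>\rho}w_l\le C\int\min(K,t).
\]
The right side tends to $0$ with $t$, by dominated convergence. As $\beta$ is bounded, $\limsup b$ is therefore at most the supremum of $|\beta(y)-\beta(y')|^2$ over $y,y'\in Q$ with $\|y-y'\|\le\rho$. Let $\rho\to0$ and use uniform continuity. \qed

\subsection{Proof of Lemma \ref{gram}}\label{ap-gram}

The $(j,k)$ entry of $S(a)$ has variance $\sum_{l,l'}a_la_{l'}\Gamma_{jk}(z_l,z_{l'})$. By C(ii) and the Cauchy--Schwarz inequality, $|\Gamma_{jk}(z_l,z_{l'})|\le C$ for all pairs. By Assumption D, each site has a bounded number of sites within distance $\kappa\delta_n$, itself included. Such pairs contribute at most $C(\max_la_l)\sum_la_l$. By C(iii), the other pairs contribute at most $C\delta_n^{d+1+\theta}(\sum_la_l)^2$. Use $\sum_la_l\le1$ and sum over the $q^2$ entries. \qed

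\end{document}
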